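# Optimal Window Filters for Timed Pattern Matching by Multi-Head Moore Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *filter* for timed pattern matching runs next to a sensor and masks events that cannot belong to a match. The Moore-machine filters of Waga and Hasuo lose no match, but they approximate the pattern and may pass many useless events. We show that the approximation is unnecessary once the machine may read the FIFO buffer in which the events wait. Our machines have a finite control and a fixed number of heads, which move only forward and compare timestamps. Each machine takes constant amortized time per event, at any event rate.

For every nondeterministic timed automaton, with any number of clocks, and every integer $D\ge1$, such a machine masks all that can be soundly masked by looking $D$ time units around an event. It is exact if matches last at most $D$. Its number of heads and state bits is exponential in $D$, and this is unavoidable. For one-clock automata and intersection-free timed regular expressions, one write-once tag per event gives a filter that is optimal among all filters with delay $D$. The constructions rest on one theorem: such machines monitor every first-order property of event positions built from regular languages and time differences.

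## I. Introduction

### A. Filtering for Timed Pattern Matching

*Timed pattern matching* asks for the segments of a timestamped log that satisfy a specification [3], [4]. In embedded systems the log often reaches the monitor over a narrow channel. Waga and Hasuo [1] therefore proposed to place a cheap *filter* on the sensor's side. It holds each event briefly in a FIFO buffer, and then passes or masks it.

Their filter is a Moore machine, which makes it sequential and suitable for hardware. It is *sound*: every event of every match is passed. The converse property, *completeness*, is proved in [1] only for finite untimed languages. Timed automata cannot be determinized, so a timed pattern is replaced by a one-clock overapproximation. The loss can be large. On the benchmark TORQUE, only 0.34% of the passed events belong to a match.

An exact filter would have to do the work of the matcher, and [1] contrasts the two tasks: a matcher revisits its input, while a filter only moves forward. We ask how precise a forward-moving finite-state filter can be.

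### B. Reading the Buffer

Determinization fails because unboundedly many timestamps must be remembered. However, a filter that delays events for a fixed *time* already stores recent timestamps in its buffer. We let the machine read them through a fixed number of heads.

**Example I.1.** Consider events $\mathtt a,\mathtt b,\mathtt c,\mathtt d$ in this order, with anything in between, such that $\mathtt c$ comes 1 to 2 seconds after $\mathtt a$, and $\mathtt d$ comes 1 to 2 seconds after $\mathtt b$. At $W$ events per second, the natural two-clock automaton can have on the order of $W^2$ active configurations.

Instead, use one head for each of the four letters. If the $\mathtt c$-head is more than 2 seconds ahead of the $\mathtt a$-head, no later $\mathtt c$ can help, so the $\mathtt a$-head advances. If it is less than 1 second ahead, the $\mathtt c$-head advances. Every violated constraint names a head that can safely move.

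We show that this method survives negation, arbitrary nesting of quantifiers, and regular constraints on the intervening events. It therefore applies to the runs of any timed automaton over a bounded time.

### C. Contribution

- **First-order monitoring (Thm. III.7).** Every first-order property of event positions, built from regular languages and time differences, has a finite-state monitor with forward-only heads. The monitor answers after each event, takes constant amortized time, and uses a read-only buffer linear in the event rate. Its control does not depend on the values of the timing constants.
- **Optimal window filters (Thm. IV.5).** For every timed automaton and every $D$, such a machine computes the best sound filter that looks $D$ time units around each event. The filter is complete if all matches last at most $D$. Matches of bounded duration can be listed in time linear in the input and output (Cor. IV.6).
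- **Unbounded history (Thm. IV.9).** For *renewing* automata, which include one-clock automata and intersection-free timed regular expressions, one write-once tag per event gives the best of all sound filters with delay $D$.
- **Lower bounds (Thm. V.1).** For a fixed two-clock pattern, the exponential size of our window filter is necessary, and the conclusion of Thm. IV.9 fails. Both bounds are unconditional.

Grez et al. [5] obtained constant amortized time for one clock and asked about several. Our results give it for any number of clocks when matches have bounded duration, and for nested duration constraints without such a bound.

Throughout, we use the pointwise semantics. Automata have no silent transitions, and matches are delimited by event positions, as in the soundness theorem of [1]. Constant factors depend on the specification and on $D$, and can be large. We report no implementation.

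### D. Organization

The machines are defined in §II. First-order properties are treated in §III, timed automata in §IV, and lower bounds in §V. Related work is discussed in §VI. Most proofs are in the appendix.

## II. Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a sequence $w=(a_0,\tau_0)\dots(a_n,\tau_n)$ with real timestamps $\tau_0<\dots<\tau_n$. Its prefix ending at position $z$ is $w_{\le z}$. The *duration* of a sequence of events is the difference between its last and first timestamps. We write $W_M$ for the largest number of events of $w$ in a closed time interval of length $M$. The symbol $\bowtie$ ranges over $<,\le,\ge,>$.

**Definition II.1 (multi-head Moore machine).** A *multi-head Moore machine*, or simply *machine*, has a finite state set $Q$ with an initial state, $h$ heads, a finite list of real constants, and an output function $\Lambda$ on $Q$. An output may be empty.

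The machine works in rounds. Round $z$ starts when event $z$ is appended to a read-only buffer. This moves a distinguished head $\mathsf{now}$ to $z$. The other heads start at position $0$.

In one *step*, the machine reads the letters under its heads. It also compares every difference $\tau_p-\tau_{p'}$ between head positions with $0$ and with its constants. The outcomes and the current state determine the next state $q$, and at most one head other than $\mathsf{now}$ that moves one position to the right. No head passes $\mathsf{now}$. The step outputs $\Lambda(q)$. A round ends when a step enters a designated waiting state, and every round must end.

The *size* of a machine is $h+\log_2|Q|$. Its *buffer length* is the number of events from the leftmost head to $\mathsf{now}$. Older events can be discarded.

**Proposition II.2.** *A machine processes $n$ events in $O(|Q|\,h\,n)$ steps.*

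*Proof.* There are at most $hn$ head moves. While no head moves, the observations do not change. So no state is entered twice in that period, or the round would not end. ∎

## III. Multi-Head Filtering I: First-Order Properties

### A. Problem Formulation

**Definition III.1 (formula).** *Formulas* are built by Boolean connectives and quantifiers over positions from these atoms:

- *letter atoms* $a(x)$, meaning $a_x=a$;
- *distance atoms* $\tau_y-\tau_x\bowtie c$, for $c\in\mathbb R$;
- *regular atoms* $L(x,y)$, for a regular $L\subseteq\Sigma^*$, meaning $x\le y$ and $a_{x+1}\dots a_y\in L$.

Distance atoms may mention the last position, written $\mathsf{now}$. Order and equality are expressed by distance atoms with $c=0$, and $y=x+1$ by $\Sigma(x,y)$.

Let $U_k$ be the set of tuples $(z,x_1,\dots,x_k)$ of positions with all $x_i\le z$. We call $z$ coordinate $0$. A *relation* $R$ assigns a subset of $U_k$ to each timed word $w$. We leave $w$ implicit. A formula $\varphi(\bar x)$ defines the relation
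$$[\![\varphi]\!]=\{(z,\bar x)\in U_k\mid w_{\le z}\models\varphi(\bar x)\}.$$

**Definition III.2 (tester).** A *tester* for $R$ is a subroutine of a machine, with private finite memory and private heads. It reads $k$ *argument heads*, which only the caller moves. When called in round $z$ with these heads on $\bar x$, it returns whether $(z,\bar x)\in R$.

All heads move forward, so successive calls are made at coordinatewise nondecreasing tuples. Whenever a construction uses a subroutine, it uses a fresh copy.

### B. Construction of Testers

Testers are closed under Boolean operations. The difficulty is quantification, since a head cannot return to a witness it has passed. We therefore ask a tester to explain its failures.

**Definition III.3 (guided lattice).** Coordinate $i$ is *forbidden* for $R$ at $u$ if every $v\in R$ with $v\ge u$ has $v_i>u_i$. A *guide* for $R$ is a tester that, when $u\notin R$, also *blames* a forbidden coordinate. The blame must be correct for the whole input, including events that have not yet arrived.

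A *guided lattice* is a relation that has a guide and is closed under coordinatewise minimum and maximum. Let $\mathcal K$ be the class of finite unions of guided lattices, where the number of members does not depend on the input.

Forbidden coordinates come from distributed predicate detection [14]. We also allow auxiliary *label atoms*, which test the state reached by a fixed deterministic finite automaton on $a_1\dots a_x$.

**Lemma III.4.** *Letter, label and distance atoms define guided lattices. Guided lattices are closed under adding unused variables, intersection, and projecting away a coordinate other than $0$.*

*Proof.* A failed letter or label atom blames its variable. A label is computed by a private head that follows $x$. A failed lower bound on $\tau_y-\tau_x$ blames $y$, and a failed upper bound blames $x$. These relations are closed under minimum and maximum, and the three operations preserve this property. Unused variables do not affect a guide. A guide for an intersection forwards the blame of either component.

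Let $R'=\{u\mid\exists y.\,(u,y)\in R\}$. Its guide keeps a private head $y$ with the invariant
$$(v,y')\in R\ \text{ and }\ v\ge u\quad\Longrightarrow\quad y'\ge y,$$
where $u$ is the current tuple. The invariant holds for $y=0$ and persists as $u$ grows. The guide repeatedly calls the guide of $R$ at $(u,y)$.

- If the answer is yes, it returns yes.
- If a coordinate of $u$ is blamed, it forwards the blame. This is correct by the invariant.
- If $y$ is blamed and $y<z$, it advances $y$ and repeats. The invariant is preserved.
- If $y$ is blamed and $y=z$, every remaining witness exceeds $z$. It blames coordinate $0$. ∎

The next lemma is the central step. A complement may contain tuples that will *never* extend to a solution, and these must be recognized without seeing the future. The lattice structure makes this possible.

**Lemma III.5 (complement).** *If $S\subseteq U_k$ is a guided lattice, then $U_k\setminus S\in\mathcal K$.*

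**Lemma III.6.** *Every regular atom is first-order definable from order and label atoms.*

### C. Properties of the Testers

Given $M>0$, a position $k\le z$ is *recent* in round $z$ if $z=0$ or $\tau_{z-1}-\tau_k\le M$.

**Theorem III.7 (first-order monitoring).** *Let $\varphi(\bar x)$ be a formula.*

1. *$[\![\varphi]\!]$ belongs to $\mathcal K$. In particular, it has a tester.*
2. *Let $M>0$ bound the absolute values of the constants of $\varphi$. For calls at recent positions, there is a tester whose private heads stay within the last $\beta W_M+1$ events. It performs some bookkeeping at the start of each round.*

*The finite control, the number of heads and the integer $\beta$ are computable from $\varphi$. They do not depend on the values of its constants or of $M$.*

Part 1 follows by induction on $\varphi$, after removing regular atoms by Lem. III.6. By distributivity and Lem. III.4–III.5, the class $\mathcal K$ is closed under union, intersection, projection and complement. For part 2, the distant past is summarized by a logical type held in the finite control (Appendix C).

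**Corollary III.8.** *Fix a sentence of Def. III.1. A machine reports after every event whether the prefix read so far satisfies it, in constant amortized time and with buffer length $O(W_1)$.*

This covers $\mathrm{FO}[<,+1]$ on finite timed words. It also covers TPTL with past operators and any number of freeze variables: a freeze quantifier names a position, and a difference constraint becomes a distance atom. Our bound on the size of the machine is non-elementary in the formula.

## IV. Multi-Head Filtering II: Timed Automata

### A. Problem Formulation

A *timed automaton* (TA) [2] is a tuple $\mathcal A=(\Sigma,S,s_0,S_F,C,E)$. A transition has a source, a target, a letter, a set of clocks to reset, and a guard. Guards are conjunctions of constraints $x\bowtie c$ with $x\in C$ and $c\in\mathbb N$. Let $M_{\mathcal A}\ge1$ be an integer bound on these constants.

A *configuration* is a state with a clock valuation. A *run over $(i,j]$* starts at time $\tau_i$ and reads events $i+1,\dots,j$ in the usual way. The interval $(i,j]$, with $i<j$, is a *match* if some run over it leads from $(s_0,\mathbf 0)$ to an accepting state. Its duration is $\tau_j-\tau_{i+1}$. Event $k$ is *relevant* if it lies in a match. Event $0$ only marks the origin of time.

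Fix an integer $D\ge1$. For $k\ge1$, let $k^+$ be the first position later than $\tau_k+D$. Let $k^-$ be the last position earlier than $\tau_k-D$, or $0$ if there is none. The *window* of $k$ is the sequence $(a_l,\tau_l-\tau_{l-1})_{k^-<l\le k^+}$, with the entry $k$ marked.

**Definition IV.1 (filter).** A *$D$-delay filter* is any function that gives event $k$ a verdict, $\mathsf{pass}$ or $\mathsf{mask}$, depending on $k$ and $w_{\le k^+}$. It is a *$D$-window filter* if the verdict depends only on the window of $k$.

A filter is *sound* if it never masks a relevant event, and *complete* if it passes only relevant events. It is *optimal* in a class if it is sound and masks every event that some sound filter of the class masks. A machine *computes* a filter if it outputs the verdicts in order, that of $k$ in round $k^+$.

The competitors in this definition have unlimited computing power. A finite log is flushed by appending a late event whose letter labels no transition.

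### B. Construction of the Filter

A set of configurations is *simple* if it is a Boolean combination of state tests and constraints $x\bowtie c$ and $x-y\bowtie c$ with integer $c$. Let $\mathsf{Live}$ consist of the configurations from which an accepting state is reachable. Let $\mathsf{Reach}$ consist of those that agree with a configuration reachable from $(s_0,\mathbf 0)$, except on clocks that exceed $M_{\mathcal A}$ in both. Empty runs count in both definitions.

**Lemma IV.2.** *$\mathsf{Live}$ and $\mathsf{Reach}$ are simple.*

Call $(i,j]$ *$T$-short* if its events can be cut into at most $T$ consecutive groups, each of duration less than $1$. A run over such an interval may be arbitrarily long, but only $O(T)$ of its timestamps need checking.

**Lemma IV.3 (short runs).** *For simple sets $X,Y$ and $T\ge1$ there is a formula $\mathrm{Run}^T_{X,Y}(i,j)$ with the following properties.*

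1. *If it holds, then $i<j$ and some run over $(i,j]$ leads from $X$ to $Y$. The converse holds when $(i,j]$ is $T$-short.*
2. *For fixed $\mathcal A,X,Y$, it is a disjunction of $2^{O(T)}$ existentially quantified conjunctions. Each has $O(T)$ variables confined to $[i,j]$, $O(T^2)$ distance atoms and $O(T)$ regular atoms. The regular languages come from a finite list independent of $T$.*

**Definition IV.4 (the filter $\mathcal F_{\mathcal A,D}$).** Event $k$ is passed if and only if, for some $i<k\le j\le k^+$ with $\tau_k-\tau_{i+1}\le D$, there is a run over $(i,j]$ such that:

- **(L)** it starts in $(s_0,\mathbf 0)$, or it starts in $\mathsf{Reach}$ and $\tau_k-\tau_i>D$;
- **(R)** it ends in an accepting state, or it ends in $\mathsf{Live}$ and $j=k^+$.

The second alternatives describe matches that extend beyond the window.

**Theorem IV.5 (optimal window filter).** *Let $\mathcal A$ be any TA and let $D\ge1$ be an integer.*

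1. *$\mathcal F_{\mathcal A,D}$ is the optimal $D$-window filter.*
2. *It is complete if all matches of $\mathcal A$ have duration at most $D$.*
3. *It is computed by a machine with buffer length at most $5W_D+1$. For fixed $\mathcal A$, the size of the machine is $2^{O(D)}$.*

Delaying events by $D$ already requires room for $W_D$ of them. So the buffer grows by only a constant factor. The same lattices also solve the matching problem itself.

**Corollary IV.6.** *Fix a TA and $D$. On a RAM with unit-cost comparison of time differences, the $m$ matches of duration at most $D$ in a word of length $n$ can be listed online in time $O(n+m)$.*

### C. Filters with Unbounded History

A $D$-delay filter may use the whole past. To compete with it, we allow one addition. A *tagged* machine stores each arriving event together with a symbol from a finite set, determined by its current state. Heads read this tag like a letter, and it is never rewritten.

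**Definition IV.7 (renewing TA).** A clock is *inactive* in a state if no path from that state tests it before resetting it. A configuration is a *renewal* if each clock is $0$, exceeds $M_{\mathcal A}$, or is inactive.

A TA is *renewing* if there is an integer $T$ with the following property. In every run from $(s_0,\mathbf 0)$, any sequence of consecutive events that all lead to non-renewals has duration at most $T$.

We consider *timed regular expressions* [13] given by
$$e::=\varepsilon\mid a\mid e+e\mid e\cdot e\mid e^*\mid\langle e\rangle_I .$$
Here $a$ matches one event, and $\langle e\rangle_I$ matches $(i,j]$ if $e$ does and $\tau_j-\tau_i\in I$. The interval $I$ has endpoints in $\mathbb N\cup\{\infty\}$.

**Proposition IV.8.** *Every one-clock TA is renewing. Every timed regular expression of the above form is equivalent to a renewing TA.*

**Theorem IV.9 (optimal delay filter).** *For every renewing TA and every integer $D\ge1$, the optimal $D$-delay filter is computed by a tagged machine, in constant amortized time and with buffer length $O(W_1)$. Such a machine can also report, in each round, whether a match ends at the newest event.*

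Thus, for a renewing pattern, our filter is complete whenever any sound and complete $D$-delay filter exists.

**Example IV.10.** The TORQUE pattern of [1] reads $\mathrm{low}$ and resets $x$. It then reads four $\mathrm{high}$ events with $x<1$, any number of further ones, and a last one with $x>1$. Its matches have unbounded duration.

Take $D=1$. A run that covers $k$ and survives event $k^+$ reads that event with $x>1$. It therefore takes the loop or the last transition, and in either case it could accept there. Hence the filter of Thm. IV.9 passes exactly the relevant events, on every input.

## V. Lower Bounds

The size bound of Thm. IV.5 is tight, and the hypothesis of Thm. IV.9 cannot be dropped.

**Theorem V.1.** *There is a two-clock TA $\mathcal B$ with the following properties.*

1. *Every untagged machine that computes its optimal $D$-window filter has size $2^{\Omega(D)}$, whatever its buffer length.*
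2. *For no $D$ is its optimal $D$-delay filter computed by a tagged machine with buffer length $O(W_1)$.*

The automaton reads a table, one row per time unit, and uses its two clocks to compare two columns.

## VI. Related Work

The filtering problem and the use of Moore machines come from [1]. Our machines are stronger than those of [1], since they read the buffer, and their delay is measured in time rather than in events.

The closest results on automata concern one clock. Grez et al. [5] decide acceptance in constant amortized time using a dynamic forest. Their bound does not depend on the clock constants, which we claim for formulas but not for automata. García and Riveros [6] enumerate richer outputs, with constant update time, for deterministic monotonic one-clock automata.

Monitoring with several one-way heads is due to Raszyk, Basin, Krstić and Traytel [7], [8], who treat metric temporal and dynamic logic. Their monitors have much better dependence on the formula and are implemented. Their subformulas speak about one position at a time, whereas Thm. III.7 handles relations of any arity. For TPTL, efficient algorithms are given in [11] for a restricted use of variables, and in [12] in linear time for one variable.

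Ho, Ouaknine and Worrell [9] translate first-order logic with rational constants into an extension of MTL that has a linear-time trace checker. They also monitor informative prefixes under bounded variability. Linear running time for that logic should therefore be credited to them. Thm. III.7 adds regular atoms, free variables and a verdict on each finite prefix. Its working memory is finite apart from the heads, and its control is independent of the constants. Likewise, the stacking method of [10] reduces a single bounded window to an untimed problem. A filter has to share this work among overlapping windows, one for each event.

Several tools are borrowed. Advancing a forbidden coordinate is the method of Chase and Garg [14]. The structure of sublattices in Lem. A.1 is classical [15], [16]. Simon [17] eliminates quantifiers for chains with monotone relations, and Lem. III.4–III.5 can be read as an online counterpart. Lem. III.6 uses the tape construction of Bojańczyk and Parys [18]; see also [19]. Lem. A.2 is a composition argument in the style of [21]. Thm. V.1(1) uses the crossing argument of Yao and Rivest [20].

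## VII. Conclusions and Future Work

For every timed automaton, a finite control with forward-only heads can extract from a window everything that matters for sound filtering. For renewing automata it can, with tags, do the same for the entire past. Neither construction approximates the pattern or bounds the event rate.

The size of the machines on practical patterns remains to be measured. Two theoretical questions also remain. Renewing is a sufficient condition, and we do not know an exact description of the automata for which Thm. IV.9 holds. We have also not treated signals or silent transitions.

## References

1. M. Waga and I. Hasuo, "Moore-machine filtering for timed and untimed pattern matching," *IEEE Trans. CAD*, 2018. arXiv:1810.09633.
2. R. Alur and D. Dill, "A theory of timed automata," *Theor. Comput. Sci.*, 1994.
3. D. Ulus, T. Ferrère, E. Asarin and O. Maler, "Timed pattern matching," *FORMATS*, 2014.
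4. M. Waga, I. Hasuo and K. Suenaga, "Efficient online timed pattern matching by automata-based skipping," *FORMATS*, 2017.
5. A. Grez, F. Mazowiecki, M. Pilipczuk, G. Puppis and C. Riveros, "The monitoring problem for timed automata," arXiv:2002.07049.
6. J. García and C. Riveros, "Complex event recognition under time constraints: towards a formal framework for efficient query evaluation," arXiv:2504.00723.
7. M. Raszyk, D. Basin, S. Krstić and D. Traytel, "Multi-head monitoring of metric temporal logic," *ATVA*, 2019.
8. M. Raszyk, D. Basin and D. Traytel, "Multi-head monitoring of metric dynamic logic," *ATVA*, 2020.
9. H.-M. Ho, J. Ouaknine and J. Worrell, "On the expressiveness and monitoring of metric temporal logic," *LMCS*, 2019.
10. J. Ouaknine, A. Rabinovich and J. Worrell, "Time-bounded verification," *CONCUR*, 2009.
11. A. Dokhanchi, B. Hoxha, C. E. Tuncali and G. Fainekos, "An efficient algorithm for monitoring practical TPTL specifications," arXiv:1612.03140.
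12. A. Elgyütt, T. Ferrère and T. Henzinger, "Monitoring temporal logic with clock variables," *FORMATS*, 2018.
13. E. Asarin, P. Caspi and O. Maler, "Timed regular expressions," *J. ACM*, 2002.
14. C. Chase and V. Garg, "Detection of global predicates: techniques and their limitations," *Distrib. Comput.*, 1998.
15. K. Baker and A. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Math. Z.*, 1975.
16. D. Topkis, "The structure of sublattices of the product of $n$ lattices," *Pacific J. Math.*, 1976.
17. P. Simon, "On dp-minimal ordered structures," *J. Symb. Logic*, 2011.
18. M. Bojańczyk and P. Parys, "XPath evaluation in linear time," *J. ACM*, 2011.
19. T. Colcombet, "A combinatorial theorem for trees," *ICALP*, 2007.
20. A. Yao and R. Rivest, "$k+1$ heads are better than $k$," *J. ACM*, 1978.
21. S. Feferman and R. Vaught, "The first order properties of products of algebraic systems," *Fund. Math.*, 1959.

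## Appendix: Omitted Proofs

### A. Proof of Lem. III.5

A *lattice* here is a finite set of tuples closed under coordinatewise minimum and maximum. It is then also closed under the coordinatewise median of three tuples.

**Lemma A.1.**

1. *A tuple belongs to a lattice if, on every set of at most two coordinates, it agrees with some member.*
2. *Let $B$ be a lattice of pairs $(x,y)$, with projections $B_1$ and $B_2$. For $y\in B_2$, let $\ell(y)$ and $r(y)$ be the least and greatest $x$ with $(x,y)\in B$. Then $\ell$ and $r$ are nondecreasing, and*
$$(x,y)\in B\iff x\in B_1,\ \ y\in B_2,\ \ \ell(y)\le x\le r(y).$$

*Proof.* (1) We show agreement on every coordinate set $I$, by induction on $|I|$. If $|I|\ge3$, pick three coordinates of $I$. For each, take a member that agrees with the tuple on the rest of $I$. The median of these members agrees with it on $I$.

(2) Let $y<y'$. The minimum of $(\ell(y),y)$ and $(\ell(y'),y')$ shows $\ell(y)\le\ell(y')$. Taking maxima gives the claim for $r$. Finally, if $(x,y'')\in B$ and $\ell(y)\le x\le r(y)$, then $(x,y)$ is the median of $(\ell(y),y)$, $(x,y'')$ and $(r(y),y)$. ∎

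Let $S_0$, $S_i$ and $S_{ij}$ be the projections of $S$ to $z$, to $(z,x_i)$ and to $(z,x_i,x_j)$. They are guided lattices by Lem. III.4.

For each $i$, apply Lem. A.1(2) to $S_i$, with $z$ in the role of $y$. This gives functions $\ell_i,r_i$ on $S_0$, and the set $P_i$ of values taken by $x_i$. For $i\ne j$, apply it to the projection of $S$ to $(x_i,x_j)$. This gives functions $\ell_{ij},r_{ij}$ on $P_j$.

By Lem. A.1, a tuple of $U_k$ lies outside $S$ exactly when one of the following holds, for some $i$ and $j\neq i$ where these occur:

1. $z\notin S_0$;
2. $z\in S_0$ and $x_i<\ell_i(z)$;
3. $z\in S_0$ and $x_i>r_i(z)$;
4. $z\in S_0$, $\ell_i(z)\le x_i\le r_i(z)$ and $x_i\notin P_i$;
5. $(z,x_i)\in S_i$, $(z,x_j)\in S_j$ and $x_i<\ell_{ij}(x_j)$;
6. $(z,x_i)\in S_i$, $(z,x_j)\in S_j$ and $x_i>r_{ij}(x_j)$.

Each condition is a conjunction of lattices, conditions on one coordinate, and comparisons of one coordinate with a nondecreasing function of another. So each defines a lattice. It remains to give guides. Note that $P_i$, $\ell_{ij}$ and $r_{ij}$ are defined from the whole input.

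*Condition 1.* Test $S_0$, and blame $z$ if $z\in S_0$.

*Conditions 2–4.* If $z\notin S_0$, blame $z$. Otherwise
$$x_i\ge\ell_i(z)\iff\exists x'\le x_i.\ (z,x')\in S_i,$$
$$x_i\le r_i(z)\iff\exists x'\ge x_i.\ (z,x')\in S_i.$$
Both right-hand sides have testers by Lem. III.4. When both hold, Lem. A.1(2) shows that $x_i\in P_i$ if and only if $(z,x_i)\in S_i$. So all three conditions can be tested.

If condition 2 fails, blame $z$. If condition 3 fails, blame $x_i$. If condition 4 fails, blame $z$ when $x_i>r_i(z)$, and blame $x_i$ otherwise. In each case, increasing the other coordinate cannot repair the failure, because $\ell_i$ and $r_i$ are nondecreasing.

*Conditions 5–6.* Call the guides of $S_i$ and $S_j$, and forward any blame. Suppose that both answer yes. We claim
$$x_i\ge\ell_{ij}(x_j)\iff\exists x'\le x_i.\ (z,x',x_j)\in S_{ij}.$$
The implication from right to left is clear. Conversely, $S_{ij}$ contains triples of the forms $(z,x_i,\cdot)$, $(z,\cdot,x_j)$ and $(\cdot,\ell_{ij}(x_j),x_j)$. Their median has the form $(z,x',x_j)$. Two of the three middle entries are at most $x_i$, so $x'\le x_i$.

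Symmetrically, $x_i\le r_{ij}(x_j)$ holds if and only if $(z,x',x_j)\in S_{ij}$ for some $x'\ge x_i$. Both conditions can therefore be tested, by Lem. III.4. If condition 5 fails, blame $x_j$. If condition 6 fails, blame $x_i$. Correctness again follows from monotonicity. ∎

### B. Proof of Lem. III.6

Take a complete DFA for $L$ with $m$ states and transition function $\delta$. At each position $p$ we define a bijection $\pi_p$ from the *tapes* $1,\dots,m$ to the states. Fix $\pi_0$ arbitrarily.

For $p\ge1$, let $g_p(t)$ be the least tape $t'$ with $\delta(\pi_{p-1}(t'),a_p)=\delta(\pi_{p-1}(t),a_p)$. If $g_p(t)=t$, let $\pi_p(t)$ be this state. Give the unused states to the remaining tapes in a fixed order. A DFA computes the label $(\pi_p,g_p)$, and
$$\delta(\pi_{p-1}(t),a_p)=\pi_p(g_p(t)),\qquad g_p(t)\le t.$$

Let $F_{t,t'}(x,y)$ state that $x\le y$ and $g_y\circ\dots\circ g_{x+1}(t)=t'$. This is false for $t'>t$. For $t'=t$, it says that $x\le y$ and $g_p(t)=t$ for all $p\in(x,y]$. For $t'<t$, it says that there is a first $p\in(x,y]$ with $g_p(t)\ne t$, and that $F_{g_p(t),t'}(p,y)$ holds. By induction on $t$, all these relations are first-order definable.

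Finally, $L(x,y)$ holds if and only if there are $t,t'$ such that $\pi_x(t)$ is initial, $F_{t,t'}(x,y)$ holds, and $\pi_y(t')$ is accepting. ∎

### C. Proof of Thm. III.7(2)

**Blocks.** Put $u_0=0$, and let $u_{l+1}$ be the first position later than $\tau_{u_l}+M$. *Block $l$* is $[u_l,u_{l+1})$. A block has at most $W_M$ events. Any position before a block and any position after it are more than $M$ apart. Hence recent positions lie in the last three blocks.

**Restarts.** Given a tester and a number $\beta$, keep $\beta$ copies of it. At the start of block $l$, restart copy $l\bmod\beta$ by moving its heads to $\mathsf{now}$ and resetting its memory. A restarted copy treats the rest of the input as a new word. During block $l$, the *oldest* copy reads the suffix that begins with block $\max(0,l-\beta+1)$. All heads stay within the last $\beta W_M+1$ events.

**Types.** Eliminate $\mathsf{now}$ from $\varphi$ by quantifying over the last position. Let $\eta$ be a morphism to a finite monoid that recognizes all the languages in $\varphi$. Use the finite signature consisting of the letter atoms, the distance atoms for $0$ and the constants of $\varphi$, and the regular atoms for the classes of $\eta$. Each atom has the same meaning in a factor as in the whole word.

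Let $\mathrm{tp}_q(v,\bar x)$ be the set of formulas of quantifier rank at most $q$ that hold of $\bar x$ in $v$. For each tuple length there are finitely many such types, and each is described by one formula.

**Lemma A.2.** *Let $v=v_1v_2v_3$, where $v_2$ consists of $2^q$ consecutive blocks of $v$ with first positions $\bar u$. Let $\bar x$ lie in $v_1$ and $\bar y$ in $v_3$. Then $\mathrm{tp}_q(v,\bar x,\bar u,\bar y)$ is computable from $\mathrm{tp}_q(v_1v_2,\bar x,\bar u)$ and $\mathrm{tp}_q(v_2v_3,\bar u,\bar y)$, independently of the values of the constants.*

*Proof.* Let $q=0$, so that $\bar u$ is a single position $u$. Only atoms relating some $x$ of $\bar x$ to some $y$ of $\bar y$ are in question. Distance atoms are decided by $\tau_y-\tau_x>M$. The $\eta$-value of $(x,y]$ is the product of those of $(x,u]$ and $(u,y]$.

For rank $q+1$, split $v_2=v'v''$ and $\bar u=\bar u'\bar u''$ into halves. Let $u^*$ be the first position of $v''$. It suffices to find the set of types $\mathrm{tp}_q(v,\bar x,\bar u,\bar y,p)$ over all positions $p$.

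For $p<u^*$, apply the induction hypothesis with middle part $v''$. It requires $\mathrm{tp}_q(v_1v_2,\bar x,\bar u,p)$ and $\mathrm{tp}_q(v''v_3,\bar u'',\bar y)$. The set of the former, over $p<u^*$, is determined by the first given type. The latter is obtained from the second given type by restricting quantifiers to positions at least $u^*$.

For $p\ge u^*$, use the middle part $v'$. It requires $\mathrm{tp}_q(v_1v',\bar x,\bar u')$ and $\mathrm{tp}_q(v_2v_3,\bar u,\bar y,p)$, which are obtained symmetrically. ∎

**The tester.** Let $q$ be the rank of $\varphi$ and put $\beta=2^q+3$. Keep a head on the first position of each of the last $\beta$ blocks. Apply restarts to the testers from part 1, for $\varphi$ and for the finitely many type formulas used below. Up to block $\beta-1$, the oldest copy reads the whole input and answers directly.

In a block $l\ge\beta$, write $w_{\le z}=v_1v_2v_3$. Here $v_3$ consists of the last three blocks and $v_2$ of the $2^q$ blocks before them. The finite control holds $\sigma_l=\mathrm{tp}_q(v_1v_2,\bar u)$. For $\bar y$ in $v_3$, the oldest copy supplies $\mathrm{tp}_q(v_2v_3,\bar u,\bar y)$. Lem. A.2 then gives $\mathrm{tp}_q(w_{\le z},\bar u,\bar y)$, which answers the call.

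To obtain $\sigma_{l+1}$, compute this type for $\bar y=(u_{l-2},u_{l-1})$ in the first round of block $l$, and restrict quantifiers to positions below $u_{l-1}$. The first value $\sigma_\beta$ is found in the same way in block $\beta-1$, where $v_1$ is empty and the oldest copy supplies the type directly. ∎

### D. Proof of Lem. IV.2

We show that both sets are unions of regions [2]. Regions are simple sets.

Let $\nu$ and $\nu'$ be region-equivalent. There is an increasing bijection $f\colon\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(t+1)=f(t)+1$, such that $f(-\nu(x))=-\nu'(x)$ whenever $\nu(x)\le M_{\mathcal A}$. It preserves all comparisons of time differences with integers.

Take a run that starts or ends in $(s,\nu)$ at time $0$, and apply $f$ to all its event times and reset times. The result is a run whose valuation at time $0$ agrees with $\nu'$, except on clocks above $M_{\mathcal A}$ in both. No guard distinguishes such valuations. ∎

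### E. Proof of Lem. IV.3

Represent a valuation at position $p$ by the last reset times $\rho_x\le\tau_p$. A *cell* $\gamma$ assigns to each clock one of the intervals
$$(0,1),\ \{1\},\ (1,2),\ \dots,\ \{M_{\mathcal A}\},\ (M_{\mathcal A},\infty).$$
Guards are constant on cells. Timestamps increase strictly, so every guard is evaluated at a valuation that lies in a cell.

For $p<p'$, a *leg* from $(s,p,\rho)$ to $(s',p',\rho')$ consists of a cell $\gamma$ and a sequence of transitions from $s$ to $s'$ labeled $a_{p+1}\dots a_{p'}$, such that:

- (a) $\tau_{p+1}-\rho_x$ and $\tau_{p'}-\rho_x$ lie in $\gamma(x)$, for every clock $x$;
- (b) all guards of the sequence hold on $\gamma$, and only clocks with $\gamma(x)=(0,1)$ are reset before the last transition;
- (c) $\rho'_x$ is the time of the last reset of $x$ in the sequence, or $\rho_x$ if there is none.

*Every leg is a run.* Until its first reset, a clock $x$ stays in $\gamma(x)$ by (a). At any later event of the leg, (b) gives $\gamma(x)=(0,1)$. The value of $x$ is then positive and less than $\tau_{p'}-\rho_x<1$. So all guards are satisfied.

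*Short runs have few legs.* Consider one group of duration less than $1$, and let $\rho^0$ be the reset times just before it. Cut the group after the first reset of each clock. Also cut it between consecutive events at which $\tau_l-\rho^0_x$ lies in different intervals. This happens at most twice per clock, so there are at most $3|C|+1$ parts.

Consider one part. A clock that was reset earlier in the group satisfies (a) with the interval $(0,1)$. Any other clock has $\rho_x=\rho^0_x$, stays in one interval, and is not reset before the last transition of the part. The actual valuations lie in the resulting cell, so the part is a leg. A run over a $T$-short interval thus consists of at most $T(3|C|+1)$ legs.

*The formula.* To express a leg, take a disjunction over the cell, the set of clocks that are reset, the order of their last resets, and the states reached at these resets. Quantify existentially over the positions of these resets and over $p+1$. The conditions on the transitions between consecutive chosen positions are regular atoms. The remaining conditions are difference constraints on timestamps and on the real variables $\rho,\rho'$. This description depends only on $\mathcal A$.

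Compose between $1$ and $T(3|C|+1)$ legs, and add the constraints that define $X$ and $Y$. Distributing gives $2^{O(T)}$ conjunctions of size $O(T)$. The real variables are existentially quantified and occur only in difference constraints. Fourier–Motzkin elimination removes them and leaves difference constraints between timestamps. Keeping the strongest one for each ordered pair of position variables leaves $O(T^2)$ distance atoms. ∎

### F. Proofs of Thm. IV.5 and Cor. IV.6

**Part 1.** The condition $\tau_k-\tau_{i+1}\le D$ says that $i\ge k^-$. So the verdict depends only on the window.

Suppose that $k$ lies in a match $(i_0,j_0]$. Restrict its run to $(i,j]$, where $i=\max(i_0,k^-)$ and $j=\min(j_0,k^+)$. If $i>i_0$, then $k^->0$. So $\tau_k-\tau_i>D$, and the restricted run starts in $\mathsf{Reach}$. If $j<j_0$, it ends in $\mathsf{Live}$ at $k^+$. Hence $k$ is passed, and the filter is sound.

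Conversely, suppose that $k$ is passed. If the second alternative of (L) is used, then $i=k^-$. Replace the input up to $i$ by a suitably shifted word that witnesses membership in $\mathsf{Reach}$. Since $\tau_k-\tau_i>D$, the window does not change. If the second alternative of (R) is used, replace the input after $k^+$ by an accepting continuation. We obtain an input in which an event with the same window is relevant. Every sound window filter must therefore pass $k$.

**Part 2.** The match just constructed has duration at most $D$, so it lies inside the window. It is thus a match of the original input.

**Part 3.** All intervals in Def. IV.4 are $(2D+2)$-short. By Lem. IV.3, an existential formula $\psi(k)$ expresses the verdict in round $k^+$.

The machine keeps a head $k$ on the first event that has no verdict, skipping event $0$. While $\tau_{\mathsf{now}}-\tau_k>D$, it calls the tester of $\psi$, outputs the verdict and advances $k$.

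Apply the restarts of Appendix C with $M=D$ and $\beta=5$. At each call $k$ is recent, so it lies in the last three blocks. Then $k^-+1$ lies in the last four, and $k^-$ in the last five. All witnesses of $\psi$ lie in $[k^-,k^+]$, so the oldest copy answers correctly.

Each regular atom of $\psi$ is a union of $O(1)$ guided lattices with guides of size $O(1)$. Distributing these unions leaves $2^{O(D)}$ conjunctions. By the constructions of Lem. III.4, each has a guide of size polynomial in $D$. The total size is $2^{O(D)}$. ∎

**Proof of Cor. IV.6.** By Lem. IV.3 and Thm. III.7(1), the relation "$(x,z]$ is a match of duration at most $D$" is a union of $O(1)$ guided lattices. Fix one of them, $B$, and let $\ell(z),r(z)$ be as in Lem. A.1(2).

Keep a queue and a scanning pointer. In each round $z$ in which $B$ has a pair $(z,\cdot)$, proceed as follows. First remove front entries $x$ while $(z,x)\notin B$. Then scan the positions $x\le r(z)$ not yet scanned, and append those with $(z,x)\in B$. The comparison with $r(z)$ is tested as in Appendix A.

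By Lem. A.1(2), a position that is removed or skipped is below $\ell(z)$ or occurs in no pair of $B$. It is never needed again. So the queue holds exactly $\{x\mid(z,x)\in B\}$, in increasing order. Each test is called at nondecreasing positions, so all tests together cost $O(n)$. Merging the $O(1)$ queues lists the matches of the round without repetition. ∎

### G. Proofs of Prop. IV.8 and Thm. IV.9

**Proof of Prop. IV.8.** Write $M=M_{\mathcal A}$. With one clock, the clock stays in $(0,M]$ and is not reset during a stretch without renewals. So $T=M$ suffices.

For an expression, take the automaton whose states record the letter occurrence to be read next, together with an initial and a final state. Give it one clock per duration operator. The clock is reset by the transition after which the operator is entered, or is $0$ initially. It is tested by the transition after which the operator is left. An operator that matches an empty factor only requires $0\in I$.

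After the first event, only the clocks of operators enclosing the current occurrence can be active. An outer one has at least the value of an inner one. In a non-renewal, let $\lambda$ be the depth of the outermost enclosing operator whose clock lies in $(0,M]$. The clocks further out exceed $M$. If the next transition leaves this operator, then every active clock is afterwards $0$ or above $M$, which is a renewal.

So $\lambda$ never decreases along a stretch without renewals, and it keeps each value for at most $M$ time units. Consecutive events of the stretch are at most $M$ apart. For nesting depth $d$, the bound $T=2dM$ suffices. ∎

**Proof of Thm. IV.9.** Call two configurations equivalent if they have the same state and differ only on clocks that are inactive or exceed $M_{\mathcal A}$ in both. Equivalent configurations can take the same transitions after the same delays, and they remain equivalent. The renewals form finitely many classes, each a simple set. Let $X_0$ be the class of $(s_0,\mathbf 0)$.

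Let $P(z)$ be the set of these classes that are reached from $(s_0,\mathbf 0)$ by runs over intervals $(i,z]$ with $i\le z$. With $T$ from Def. IV.7,
$$X\in P(z)\iff X=X_0\ \lor\ \exists i<z.\ \bigvee_{X'}\bigl(X'\in P(i)\land\mathrm{Run}^{T+2}_{X',X}(i,z)\bigr).$$
From right to left, join the two runs using equivalence. From left to right, given a nonempty run, let $i$ be its last renewal position before $z$. The events strictly between $i$ and $z$ have duration at most $T$, so $(i,z]$ is $(T+2)$-short.

Use $P(i)$ as the tag of event $i+1$. The right-hand side is then a sentence about the tagged prefix. Thm. III.7(2) evaluates it in round $z$, in time to tag the next event. By induction, all tags are correct. Replacing $X$ in the second disjunct by the set of accepting configurations tells whether a match ends at $z$.

The optimal $D$-delay filter passes $k$ exactly when some continuation of $w_{\le k^+}$ makes $k$ relevant. Equivalently, some run from $(s_0,\mathbf 0)$ over an interval $(i_0,j]$ with $i_0<k\le j\le k^+$ satisfies (R). Let $i$ be its last renewal position before $k$. Then $(i,j]$ is $(T+D+3)$-short.

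The condition is therefore equivalent to the following formula in round $k^+$: there are $i<k\le j$ and $X'\in P(i)$ with $\mathrm{Run}^{T+D+3}_{X',Y}(i,j)$. Here $Y$ is the set of accepting configurations, or $Y=\mathsf{Live}$ and $j=\mathsf{now}$. Apply Thm. III.7(2) with a sufficiently large $M\ge D$, and release verdicts as in Appendix F. The buffer length is $O(W_M)=O(W_1)$, and the proof of Prop. II.2 applies unchanged. ∎

### H. Proof of Thm. V.1

The letters are $\mathtt p,\mathtt q,\mathtt 0,\mathtt 1,\mathtt e$ and a blank. For $v\in\{\mathtt 0,\mathtt 1\}$, the TA $\mathcal B$ has the transitions
$$s_0\xrightarrow{\mathtt p,\ x:=0}s_1\xrightarrow{\mathtt q,\ y:=0}s_2\xrightarrow{\mathtt e,\ x<1}s_f,$$
$$s_2\xrightarrow{v,\ x=1,\ x:=0}t_v\xrightarrow{v,\ y=1,\ y:=0}s_2 .$$
The states $s_1,s_2,t_{\mathtt 0},t_{\mathtt 1}$ also have unguarded self-loops on every letter except $\mathtt e$. Only $s_f$ is accepting.

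The inputs start at $\tau_0=0$ and encode tables with rows $0,\dots,R$ and $2b$ columns, where $b=2^d$. The entry in row $r$ and column $c\in\{1,\dots,2b\}$ has time $r+c/(2b+2)$. Row $0$ *selects* some left-half columns by $\mathtt p$ and some right-half columns by $\mathtt q$, and is otherwise blank. Later rows contain bits and blanks.

The table is followed by $\mathtt e$ at time $\theta=R+(2b+1)/(2b+2)$, and by blanks at $\theta+D$ and $\theta+D+\frac12$. The only verdict of the last round is that of $\mathtt e$.

A match ends at $\mathtt e$ exactly when a selected left column and a selected right column carry the same bit string in rows $1,\dots,R$. No run continues past $\mathtt e$.

**Part 1.** Let $D\ge2$ and $R=d=D-1$. Then $\theta<D$, so the optimal window filter passes $\mathtt e$ exactly when a match ends there.

Write the binary keys $0,\dots,b-1$ in increasing order in the left columns, and in decreasing order in the right columns. Let $w(I,J)$ select the keys in $I$ on the left and those in $J$ on the right. Then $\mathtt e$ is passed if and only if $I\cap J\ne\emptyset$. All these words have the same timestamps and the same length $n$, with $\log n=O(d)$.

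Consider a machine of size $s$ with $h$ heads. Let $m$ be a power of two with $h^2<m\le2h^2$. If $m>b$, we are done. Otherwise, cut the keys into $m$ equal intervals $K_1,\dots,K_m$. Row $0$ splits accordingly into segments $L_1\dots L_mR_m\dots R_1$.

Heads move only forward. So, for each ordered pair of heads, there is at most one $t$ such that at some moment the first is in $L_t$ and the second is in $R_t$. Hence, for every $I$ with complement $\bar I$, there is a $t$ such that the computation on $w(I,\bar I)$ never has heads in both $L_t$ and $R_t$. At least $2^{b/m}/m$ sets $I$ share one such $t$ and agree outside $K_t$.

For each of these sets, record the machine's configuration whenever a head enters or leaves $L_t$ or $R_t$. A configuration consists of the state, the head positions, and whether the round has ended. There are at most $4h$ records, and hence $2^{O(s^2d)}$ possible sequences of records.

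Suppose that two of the sets, $I$ and $I'$, give the same sequence. We may assume $I\not\subseteq I'$. Consider the computation on $w(I,\bar I')$, divided at the recorded moments. In a stretch with no head in $R_t$, it copies the computation on $w(I,\bar I)$. In any other stretch no head is in $L_t$, and it copies the computation on $w(I',\bar I')$. Neither of these outputs $\mathsf{pass}$ in the last round, so it does not either. This contradicts $I\cap\bar I'\ne\emptyset$.

Therefore $2^{b/m}/m\le2^{O(s^2d)}$. This gives $2^d=O(s^4d)$, and so $s=2^{\Omega(D)}$.

**Part 2.** Suppose that the buffer length is at most $\kappa W_1$ for an integer $\kappa$. Select all columns. In rows $1,\dots,d$, write the keys in increasing order on the left and in an arbitrary order on the right. Each of the $b!$ orders gives a different bijection between columns with equal keys.

Append $2\kappa$ rows of zeros. Since $W_1\le2b+2$, all heads are now within these rows. The state, the head positions and the tags on these rows have only $2^{O(b)}$ joint values. For large $b$, two different bijections give the same value.

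Choose two columns that are paired by the first bijection but not by the second. Append a row with $\mathtt 0$ in these columns and blanks elsewhere, followed by $\mathtt e$ and the two final blanks. The optimal $D$-delay filter passes $\mathtt e$ on the first input and masks it on the second. The machine gives the same verdict on both, a contradiction. ∎
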